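# Average-energy games with polynomial prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an average-energy game, a controller pays the current energy level at every step and minimizes the long-run average payment. We study two-player turn-based games with one unbounded integer energy level, where each edge may test the level and charges its own rational polynomial of it. Degrees and signs are unrestricted.

We prove that it is decidable whether the controller can keep the average cost at most a given rational threshold, for both the limit superior and the limit inferior. Whenever the value is finite, it is rational, it can be computed, and both players have optimal strategies. We also decide whether the total cost can be kept within a given budget. Already with unit energy updates and affine prices, winning can require doubly-exponential energy, and a positive value can be doubly-exponentially small. We give no upper bound on the running time of our algorithms.

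## 1 Introduction

**Average-energy games.** Bouyer, Markey, Randour, Larsen and Laursen [BMRLL15] studied games on weighted graphs in which the system minimizes the long-run average of the accumulated weight, called the energy. They solved the unconstrained problem and the problem with both a lower and an upper bound on the energy. They left open the two-player problem with only a lower bound. It was decided in [BHMRZ17], by showing that a winning controller can stay below a computable energy level.

**Prices.** In these games a unit of energy costs the same in every state. We let each edge carry a *price*: a polynomial that is evaluated at the current energy $x$. Edges may also have *guards* that compare $x$ with constants.

Average-energy is the case where an edge of weight $w$ has price $x+w$. Energy bounds are expressed by guarded edges to an expensive sink. The model also contains the average debit-sum of [CP13], the mean squared deviation from a set point, and mean-payoff games on one-counter graphs.

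**Motivating example.** The oil accumulator of [CJLRR09], which motivated [BMRLL15], wears out faster when its level is high. A finer model would let the wear grow nonlinearly and depend on whether the pump is running. Likewise, a battery operator may pay for holding charge in one mode and be paid for it in another. Such prices are unbounded in both directions, and high energy can favour either player.

Bounding the energy is then no longer a complete method. Consider a controller who repeatedly raises the energy from zero at price $1$ per unit, pays $1$ to turn around, and lowers it to zero at price $-1$ per unit. Turning at heights $1,2,3,\dots$ gives average cost $0$. Every strategy with bounded energy has positive average cost.

| Prices | Guards | Objective | Two-player problem |
|---|---|---|---|
| $x+w$ | none, or both bounds | average | decidable [BMRLL15] |
| $x+w$ | lower bound | average | decidable, EXPSPACE-hard [BHMRZ17] |
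| constants | arbitrary | budget | decidable [AAHMKT14] |
| polynomials | arbitrary | budget | **decidable** (Thm. 5) |
| polynomials | arbitrary | average | **decidable** (Thm. 11) |

*Table 1: Games with one energy level.*

**Contributions.** Table 1 places our decidability results among the earlier ones.

A) We decide the threshold problem for the average cost, in both its limsup and liminf forms (Thm. 11). If a player cannot ensure a rational threshold, the opponent beats it by a positive margin.

B) Finite values are rational, are attained by both players, and can be computed (Thm. 12).

C) We decide whether the total cost can be kept within a given budget (Thm. 5). The main structural step is to determine the growth of the least sufficient budget. On suitable residue classes of the energy, it is either infinite or a polynomial up to a bounded error (Lem. 3 and Lem. 4). Subtracting these polynomials and exchanging the players reduces the average-cost problem to finitely many budget problems.

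D) Games with $O(k)$ states, unit weights and affine prices can require energy $2^{2^{k-1}}$, or have a positive value below $2^{-2^{k-1}}$ (Thm. 13). For lower-bounded average-energy games with unary data, exponential energy suffices [BHMRZ17].

We do not determine the complexity of these problems, and we do not decide whether the value is finite.

**Related work.** The closest results are those of [BHMRZ17] and of Abdulla et al. [AAHMKT14]. The latter decide the budget problem for constant prices, using semilinear winning sets, and pose limit-average games on one-counter automata as an open problem. Constant prices under a lower bound on the energy are studied in [BHRR19]. Chatterjee, Henzinger and Otop [CHO19] consider state-dependent linear costs in one-player counter systems. If the counter is replaced by a stack, the two-player problem is undecidable even for constant prices [CV12].

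Several of our tools have known ancestors.

- Lem. 2 uses the Morse–Hedlund argument [MH38]. It takes the place of regularity results for pushdown games [Ser03], whose winning conditions do not read the stack height.
- Lem. 3 is a polynomial counterpart of the belt theorem for one-counter nets [JMS99]. Its proof adapts strategy improvement for least fixed points [GS07].
- Lem. 7 is a Collatz–Wielandt alternative in the style of [GG04].

## 2 Preliminaries

**Priced energy games.** A *priced energy game* has finitely many states, each owned by one of the players $\mathcal P_1$ and $\mathcal P_2$, and finitely many edges $(s,I,w,p,s')$. Here the guard $I$ is a possibly unbounded interval of $\mathbb Z$, the weight $w$ is an integer, and the price $p$ belongs to $\mathbb Q[x]$.

In configuration $(s,x)$, the owner of $s$ chooses an edge from $s$ with $x\in I$. The move costs $p(x)$ and leads to $(s',x+w)$. We assume that some edge is always available.

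**Payoffs and values.** If $C_n$ is the total cost of the first $n$ moves of a play, its *average costs* are
$$\overline{AC}=\limsup_n C_n/n,\qquad \underline{AC}=\liminf_n C_n/n .$$
Strategies may depend on the whole history. A player *ensures* a property from $v$ if he has a strategy all of whose outcomes from $v$ satisfy it. For either payoff $AC$, the *value* of $v$ is the infimum of the $t$ such that $\mathcal P_1$ ensures $AC\le t$ from $v$.

**Layered games.** We use a normal form for configuration graphs. A *layered game* $G$ has vertex set $V=B\cup(Q\times\mathbb N)$, where $B$ and $Q$ are finite and $B\cap(Q\times\mathbb N)=Q\times\{0\}$.

- The vertex $v=(q,x)$ has *type* $q$ and *level* $|v|=x$. Its owner depends only on $q$. All other vertices have level $0$.
- The finitely many edges leaving $B$ are listed explicitly, with real costs.
- All other edges are given by finitely many *rules* $(q,d,p,q')$, with $d\in\{-1,0,1\}$ and $p\in\mathbb R[x]$. For each $x\ge1$, the rule gives an edge of cost $p(x)$ from $(q,x)$ to $(q',x+d)$.

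Every vertex has an outgoing edge. The game is *rational* if all these numbers are rational. We write $G+\eta$ for the game obtained by adding $\eta$ to every cost.

A priced energy game is a rational layered game. Indeed, let $M$ exceed the absolute values of all weights and finite guard endpoints. Write each energy as $yM+r$ or $-1-(yM+r)$, with $y\ge0$ and $0\le r<M$. Take $y$ as the level, and record the state, the sign and $r$ in the type.

**Periodic sets and traps.** A set $Y\subseteq V$ is *$(X,P)$-periodic* if $(q,x)\in Y\Leftrightarrow(q,x+P)\in Y$ for all $q$ and all $x\ge X$. To *regroup* by $(X,P)$ is to rename $(q,X+yP+r)$ as $((q,r),y)$, for $0\le r<P$, and to put all vertices of level below $X+P$ into $B$. This presents the same game in layered form again.

The *cells* of a layered game are its *columns* $\{q\}\times\mathbb N$ and the singletons of its remaining vertices. There are finitely many cells. After regrouping, the $(X,P)$-periodic sets are the unions of cells.

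A set $Z$ is a *trap for $\mathcal P_i$* if every vertex of $Z$ has an edge into $Z$, and no vertex of $\mathcal P_i$ in $Z$ has an edge leaving $Z$. If $Z$ is also periodic, the induced game $G|Z$ is layered.

**Credits.** For a function $h$ on $V$, let $Th(v)$ be the optimum of $c+h(v')$ over the edges $v\to v'$, where $c$ is the cost of the edge. The optimum is a minimum for $\mathcal P_1$ and a maximum for $\mathcal P_2$. The operator $T$ is monotone and commutes with adding constants. By finite branching, it also commutes with pointwise limits.

A *potential* is a function $h\colon V\to[0,\infty]$ with $h\ge Th$. The least potential is the *credit*
$$\mathrm{cr}_G=\sup_n h_n,\qquad h_0=0,\quad h_{n+1}=\max(0,Th_n).$$
From $v$, player $\mathcal P_1$ can keep all partial sums at most $\mathrm{cr}_G(v)$, by choosing minimizing edges. Player $\mathcal P_2$ can force a partial sum of at least $h_n(v)$ within $n$ moves. We put
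$$\mathrm{Fin}(G)=\{v:\mathrm{cr}_G(v)<\infty\},\qquad \mathrm{Neg}(G)=\bigcup_{\eta>0}\mathrm{Fin}(G+\eta).$$
Finally, $\mathrm{Win}(G)$ is the set of vertices from which $\mathcal P_1$ ensures $\overline{AC}\le0$.

**Lemma 1.**

(a) *$\mathrm{Fin}(G)$ is a trap for $\mathcal P_2$. If $Z\supseteq\mathrm{Fin}(G)$ is a trap for $\mathcal P_2$, then the credits of $G$ and $G|Z$ agree on $Z$.*

(b) *If $\mathrm{Neg}(G)=\emptyset$, then $\mathcal P_2$ ensures $\overline{AC}\ge0$ from every vertex.*

*Proof.* (a) The first claim follows from $\mathrm{cr}_G\ge T\,\mathrm{cr}_G$. The restriction of $\mathrm{cr}_G$ is a potential of $G|Z$. Conversely, $\mathrm{cr}_{G|Z}$ extended by $\infty$ is a potential of $G$.

(b) Player $\mathcal P_2$ plays in phases. In phase $k$ he forces a nonempty continuation after which the whole history has positive cost in $G+1/k$. At that moment $C_n/n>-1/k$. ∎

**Mirror games.** A function $\psi\colon V\to\mathbb R$ is *polynomial* if it is given by a polynomial on each column. The *mirror game* $G^\psi$ exchanges the players and replaces the cost $c$ of each edge $v\to v'$ by $\psi(v)-\psi(v')-c$. It is again layered, and its operator sends $\psi-\zeta$ to $\psi-T\zeta$. Hence, for $\zeta\colon V\to\mathbb R\cup\{-\infty\}$ and $\alpha\in\mathbb R$,
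$$\psi-\zeta\text{ is a potential of }G^\psi+\alpha\iff \zeta\le\psi\ \text{ and }\ \zeta+\alpha\le T\zeta. \tag{1}$$

## 3 Total Cost within a Budget

**Problem (Budget).** Given a priced energy game, a configuration $v$ and $c\in\mathbb Q$, decide whether $\mathcal P_1$ ensures from $v$ that $C_n\le c$ for all $n\ge0$.

This asks whether $\mathrm{cr}_G(v)\le c$. We first describe where the credit is finite, and then how it grows. The lemmas allow real costs, which will be needed in Sect. 4.4.

### 3.1 Periodicity

Polynomial prices are not invariant under shifts of the level. However, in a window of fixed height, the signs of all simple cycles are eventually invariant. One sufficiently tall window is enough to force periodicity.

**Lemma 2.** *For every layered game $G$ there are $X$ and $P$ such that $\mathrm{Fin}(G+\eta)$ and $\mathrm{Win}(G+\eta)$ are $(X,P)$-periodic for all $\eta\in[-1,1]$. They are computable if $G$ is rational.*

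*Proof.* Assume $Q\neq\emptyset$. Let $Y$ be one of these sets, let $Y_x=\{q:(q,x)\in Y\}$, and let $L=4^{|Q|}$. Consider $G+\eta$ on the window of levels $a,\dots,a+L-1$. A play that reaches the first or last level stops, and is won by $\mathcal P_1$ iff it stops in $Y$. An infinite play is won by $\mathcal P_1$ iff $\overline{AC}\le 0$.

This is a finite mean-payoff game, so the winner from an interior vertex $v$ has a memoryless winning strategy [EM79].

- If $\mathcal P_1$ wins, his strategy allows only nonpositive cycles and exits in $Y$. He can continue from any of the finitely many exits, so $v\in Y$.
- If $\mathcal P_2$ wins, his strategy allows only positive cycles and exits outside $Y$. Thus $v\notin Y$.

Consequently $Y_a\cdots Y_{a+L-1}$ is determined by its first and last letters and by the signs of the simple cycles in the window.

Such a cycle costs $f(a)+\eta\ell$, where $\ell\le|Q|L$ and $f$ belongs to a fixed finite set of polynomials. Choose $a_0$ so that each nonconstant $f$ has constant sign and absolute value above $|Q|L$ on $[a_0,\infty)$. The signs of the cycles then do not depend on $a\ge a_0$. Hence the word $(Y_x)_{x\ge a_0}$ has at most $L$ factors of length $L$.

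It has one factor of length $0$. So for some $k<L$, it has equally many factors of lengths $k$ and $k+1$. Each factor of length $k$ then determines the next letter. There are at most $L$ such factors, so the word has a period at most $L$ from position $a_0+L$ on. Take $X=a_0+L$ and $P=L!$. ∎

### 3.2 Growth of the credit

**Computing with polynomials.** We order $\mathbb R[x]$ by writing $f\preceq g$ if $f(x)\le g(x)$ for all large $x$, and we add a greatest element $\infty$. A rule $e=(q,d,p,q')$ acts by
$$F_ef(x)=p(x)+f(x+d),\qquad F_e\infty=\infty .$$
This map is strictly increasing. For a path of rules $\pi=e_1\cdots e_m$, let $F_\pi=F_{e_1}\circ\dots\circ F_{e_m}$, and let $d_\pi$ be its total change of level.

A *cycle* is a nonempty closed path of rules with a chosen base type. It need not be simple. It is *descending* if $d_\gamma<0$. A descending cycle has a unique polynomial $f_\gamma$ with $F_\gamma f_\gamma=f_\gamma$ and $f_\gamma(0)=0$, because $f\mapsto f-f(\cdot+d_\gamma)$ is onto and its kernel consists of the constants.

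For polynomials $f$ and $g$,
$$(F_\gamma g-g)-(F_\gamma f-f)=(g-f)(\cdot+d_\gamma)-(g-f).$$
Polynomials are eventually monotone, so this gives two facts.

- **(F1)** If $d_\gamma\ge0$, $f\preceq g$ and $f\prec F_\gamma f$, then $g\prec F_\gamma g$.
- **(F2)** If $d_\gamma<0$, then $f\prec F_\gamma f$ implies $f\prec f_\gamma$, and $f\succ F_\gamma f$ implies $f\succ f_\gamma$.

**Lemma 3 (Profile).** *Every layered game has a vector $\psi\in(\mathbb R[x]\cup\{\infty\})^Q$, called its profile, with the following properties.*

1. *For each type $q$, we have $\psi_q\succeq0$ and $\psi_q\succeq\operatorname{opt}_eF_e\psi_{q'}$. Here $e=(q,d,p,q')$ ranges over the rules from $q$, and the optimum is that of the owner of $q$.*
2. *There is $C$ such that $\mathrm{cr}_G(q,x)\ge\psi_q(x)-C$ for all $q$ and all large $x$.*

*Proof.* A *plan* $\tau$ either *stops* a type or selects rules from it. In the second case it selects all rules if the type belongs to $\mathcal P_1$, and exactly one if it belongs to $\mathcal P_2$.

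The *end values* at a type are $0$ if it is stopped, and the polynomials $f_\gamma$ of the simple descending $\tau$-cycles based there. A *lasso* from $q$ is a possibly empty $\tau$-path $\pi$ from $q$, together with an end value $f$ at its last type. Its value is $F_\pi f$. Let $\psi^\tau_q$ be the least value of a lasso from $q$ whose path is simple, or $\infty$ if there is none.

Call a vector $\varphi$ *good* for $\tau$ if:

- (a) $\varphi_q\preceq F_e\varphi_{q'}$ for each selected rule $e$ from $q$ to $q'$, and $\varphi_q\preceq f$ for each end value $f$ at $q$;
- (b) $\varphi_q\prec F_\gamma\varphi_q$ whenever $\varphi_q$ is finite and $\gamma$ is a $\tau$-cycle at $q$ with $d_\gamma\ge0$;
- (c) $\varphi$ has property 2.

*Claim. If $\varphi$ is good for $\tau$, then $\psi=\psi^\tau$ satisfies $\psi\succeq\varphi$ and is good for $\tau$.*

By (a), every lasso from $q$ has value at least $\varphi_q$. Thus $\psi\succeq\varphi$, and (b) passes to $\psi$ by (F1).

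For (a), it suffices to show that every lasso from $q$, simple or not, has value at least $\psi_q$. Suppose that its path is $\pi_1\gamma\pi_2$, with $\gamma$ a simple cycle at $r$. Let $f\succeq\varphi_r$ be the value of the part after $\gamma$. If $F_\gamma f\succeq f$, delete $\gamma$. Otherwise $\gamma$ is descending, by (b) and (F1), and $f\succ f_\gamma$ by (F2). Then $F_\gamma f\succ f_\gamma$, and we replace the lasso by $(\pi_1,f_\gamma)$. In both cases the path becomes shorter and the value does not increase.

For (c), let $h=\mathrm{cr}_G$. Choose $x_0\ge1$, $C$ and $\kappa>0$ so that the following hold at all levels $x\ge x_0$:

- $h\ge\varphi-C$;
- the inequalities (a) hold numerically for $\varphi$ and for $\psi$;
- those that are strict hold with margin $\kappa$.

Start at a vertex $(q,x)$ with $x>x_0$ and $h(q,x)<\infty$. While the type is not stopped and the level exceeds $x_0$, follow a selected edge $v\to v'$ of cost $c$ with $h(v)\ge c+h(v')$. Such an edge exists since $h\ge Th$.

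Along this path $h$ and $\varphi$ are finite. The difference $h-\varphi$ never increases and stays at least $-C$. It drops by at least $\kappa$ at each rule that is strict for $\varphi$. So an infinite path would eventually use only rules with equality. Some type would then recur at a level that is not lower, contradicting (b). Hence the path is finite.

If $\psi_q=\infty$, no stopped type and no simple descending cycle is reachable from $q$. The level can then drop by at most $|Q|-1$. Since the path must end, $h(q,x)=\infty$ for all $x\ge x_1:=x_0+|Q|$.

Now start at any vertex of level at least $x_1$ and finite credit. Follow the path until it reaches a stopped type or level $x_1$. By the previous paragraph, $\psi$ is finite along it, and $h-\psi$ never increases. At a stopped type, $h-\psi=h\ge0$. At level $x_1$, the difference is bounded below by a constant. This proves (c) and the claim.

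We now improve plans. The plan that stops every type has $\psi^\tau=0$, which is good. Suppose that $\psi=\psi^\tau$ is good and that $\psi_q\prec\operatorname{opt}_eF_e\psi_{q'}$ for some $q$. Change $\tau$ at $q$ to select all rules, or one maximizing rule, according to the owner. Call the new plan $\tau'$.

Every rule now selected at $q$ is strict for $\psi$. On a $\tau'$-cycle $\gamma$ through $q$, all entries of $\psi$ are finite, and $\psi_r\prec F_\gamma\psi_r$ at its base $r$. This gives (b), and (F2) gives $\psi_r\prec f_\gamma$ if $\gamma$ is descending. Cycles avoiding $q$ are unchanged. So $\psi$ is good for $\tau'$.

By the claim, $\psi^{\tau'}$ is good and $\psi^{\tau'}\succeq\psi$. The inequality is strict at $q$, since every $\tau'$-lasso from $q$ has value strictly above $\psi_q$. No plan can repeat, so the process ends, with property 1. ∎

We fix a tie-breaking rule in this construction, so that the profile is well defined.

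### 3.3 Solving the budget problem

A function is *regular* if, after some regrouping, it is on each column either a polynomial or identically infinite. Regular functions are described by finitely many numbers.

For irrational costs we use the following theorem of Weller [Wel87]; see [LN12, Chap. 4]. *If $U\colon\mathbb R^m\to\mathbb R^m$ is nonexpansive for the sup norm, then every bounded orbit of $U$ converges to a periodic orbit.*

**Lemma 4.** *For every layered game $G$ and vertex $v_0$, there is a regular potential $h$ with $h(v_0)=\mathrm{cr}_G(v_0)$. If $G$ is rational, $h$ can be taken rational.*

*Proof.* By Lem. 1 and Lem. 2, we may restrict the game to $\mathrm{Fin}(G)$ and later extend $h$ by $\infty$. So assume that the credit is finite everywhere. The profile $\psi$ is then finite.

Choose $x_0$ above the level of $v_0$ and of all targets of edges from $B$, and such that $\psi\ge\max(0,T\psi)$ from level $x_0$ on. Choose $K\ge0$ with $\mathrm{cr}_G\le\psi+K$ at level $x_0$. Replacing $\mathrm{cr}_G$ by $\min(\mathrm{cr}_G,\psi+K)$ above level $x_0$ gives a potential. By minimality, $\mathrm{cr}_G\le\psi+K$ there. Together with Lem. 3, this shows that $u=\mathrm{cr}_G-\psi$ is bounded on $Q\times\mathbb N$.

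Put $r_e=F_e\psi_{q'}-\psi_q$. A function $\psi+u'$ satisfies the conditions for a potential at $(q,x)$, $x\ge1$, iff
$$u'(q,x)\ge-\psi_q(x)\quad\text{and}\quad u'(q,x)\ge\operatorname{opt}_e\,[\,r_e(x)+u'(q',x+d)\,]. \tag{2}$$
Choose $C$ with $|u|\le C-1$ and $\psi_q\le C$ for all constant $\psi_q$. In (2), replace each nonconstant $\psi_q$ by $C$. Replace each nonconstant $r_e$ by $\pm3C$, according to its eventual sign. Call the resulting system $\Sigma$. It is invariant under shifts of the level. After increasing $x_0$, it is equivalent to (2) at levels $x\ge x_0$, for functions with values in $[-C,C]$.

Suppose first that $u$ takes finitely many values. This holds for rational games, where its values have a common denominator. There are $x_0\le y<y'$ such that $u$ agrees on levels $y,y'$ and on levels $y+1,y'+1$. Continue $u$ from level $y$ with period $y'-y$. The system $\Sigma$ involves only three consecutive levels, so it remains satisfied. Adding $\psi$ gives the required regular potential.

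For real costs, we first modify $u$ at high levels so that it takes finitely many values. For $g\in\mathbb R^Q$, consider the least function that equals $g$ at level $0$ and satisfies $\Sigma$ at all higher levels. Let $U(g)$ be its restriction to level $1$. Then
$$U(u(\cdot,y))=u(\cdot,y+1)\qquad(y\ge x_0).$$
Indeed, the least function is at most the shift of $u$ and at least $-C$. Substituting it for $u$ above level $y$ gives a potential, so it equals the shift of $u$.

If $g'\le g+k$ with $k\ge0$, then $U(g')\le U(g)+k$. Hence $U$ is finite everywhere and nonexpansive. By Weller's theorem, $u=u^\infty+\delta$, where $u^\infty$ is periodic in the level and $\delta$ tends to $0$.

The system $\Sigma$ is a positive Boolean combination of inequalities, one for each type and one for each rule. Choose $\kappa\in(0,1)$ below every nonzero absolute slack of these inequalities for $u^\infty$. Choose $y\ge x_0$ such that $|\delta|<\kappa/2$ from level $y$ on. Inequalities with nonzero slack are unaffected by perturbations of this size. The others read $\delta(v)\ge\delta(v')$ or $\delta(v)\ge0$.

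Let $D$ consist of $0$ and the values of $\delta$ on levels $y$ and $y+1$. Let $\rho\colon\mathbb R\to D$ be nondecreasing and fix $D$ pointwise. Replace $\delta$ by $\rho\circ\delta$ from level $y$ on. This changes nothing up to level $y+1$, preserves $\Sigma$, and leaves finitely many values, all in $[-C,C]$. The previous argument now applies. ∎

**Theorem 5.** *The budget problem is decidable for rational layered games, and hence for priced energy games.*

*Proof.* Run two searches in parallel. The first looks for $n$ with $h_n(v)>c$. The second looks for a rational regular potential $h$ with $h(v)\le c$. Each candidate can be checked, because a polynomial inequality has constant truth value beyond a computable level. By Lem. 4, exactly one search succeeds. ∎

## 4 Average Cost

**Problem (Threshold).** Given a priced energy game, a configuration $v$, a payoff $AC\in\{\overline{AC},\underline{AC}\}$ and $t\in\mathbb Q$, decide whether $\mathcal P_1$ ensures $AC\le t$ from $v$.

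Subtracting $t$ from all costs makes the threshold zero. The budget problem does not answer this question directly. In the example of Sect. 1, the credit is infinite in $G$ and finite in every $G-\eta$. We must therefore treat all small perturbations at once.

### 4.1 Useful properties of potentials

Along a play, the level after $n$ moves is at most $n$ plus a constant. This gives a comparison principle.

**Lemma 6 (Comparison).** *Let $\zeta\colon V\to\mathbb R\cup\{-\infty\}$ and $h\colon V\to\mathbb R\cup\{\infty\}$ satisfy $\zeta+\alpha\le T\zeta$ and $Th\le h+\beta$. Suppose that $\zeta(v)-h(v)\le C+\varepsilon|v|$ for all $v$, where $0\le\varepsilon<\alpha-\beta$. Then $\zeta$ and $h$ are never both finite at the same vertex.*

*Proof.* Start at a vertex where both are finite. Let $\mathcal P_1$ choose edges minimizing $c+h$, and let $\mathcal P_2$ choose edges maximizing $c+\zeta$. Both functions remain finite, and $\zeta-h$ increases by at least $\alpha-\beta$ at each move. This eventually violates its upper bound. ∎

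The next lemma takes a function that satisfies the potential inequality outside a finite set. Either the defect can be repaired, or the opponent has a certificate.

**Lemma 7 (Alternative).** *Let $\psi\colon V\to\mathbb R$ satisfy $\psi\ge T\psi$ outside a finite set $B'$. Then at least one of the following holds.*

1. *There are $h$ and $K<\infty$ with $h\ge Th$ and $\psi\le h\le\psi+K$.*
2. *There is $\zeta\colon V\to\mathbb R\cup\{-\infty\}$ with $\zeta\le T\zeta$, $\zeta\le\psi$, and $\zeta(b)=\psi(b)$ for some $b\in B'$.*

*Proof.* For $K\in\mathbb N$, the Knaster–Tarski theorem gives a function $h_K$ with
$$h_K=\min(\psi+K,\max(\psi,Th_K)).$$
If $Th_K\le\psi+K$ for some $K$, case 1 holds.

Otherwise, for each $K$ there is $b_K$ with $Th_K(b_K)>\psi(b_K)+K$. Since $Th_K\le T\psi+K$, this vertex lies in $B'$. The function $\zeta_K=h_K-K$ satisfies
$$\zeta_K\le\psi,\qquad\zeta_K\le\max(\psi-K,T\zeta_K),\qquad\zeta_K(b_K)=\psi(b_K).$$
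Pass to a subsequence on which $b_K$ is constant and $\zeta_K$ converges pointwise in $\mathbb R\cup\{-\infty\}$. The limit gives case 2. ∎

We also need to know how the profile depends on a small perturbation. It is essential that the exceptional set $B'$ below does not depend on $\eta$.

**Lemma 8 (Perturbed profiles).** *Let $G$ be layered and $\sigma\in\{1,-1\}$. One of the following holds.*

(A) *There is a type $q$ such that, for each small $\eta>0$, we have $\mathrm{cr}_{G+\sigma\eta}(q,x)=\infty$ for all large $x$.*

(B) *There are a polynomial function $\psi$ that is bounded below, a function $\lambda$ with $|\lambda(v)|\le\Lambda(1+|v|)$, and a finite set $B'$ such that, for all small $\eta>0$, the function $\psi^\eta=\psi+\eta\lambda$ is bounded below and*
$$\psi^\eta\ge T\psi^\eta+\sigma\eta\ \text{ outside }B',\qquad \mathrm{cr}_{G+\sigma\eta}\ge\psi^\eta-C_\eta\ \text{ for some constant }C_\eta .$$

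*If $G$ is rational, a valid case and its data $q$, or $\psi$ and $B'$, can be computed, and $\psi$ is rational.*

*Proof.* Adding $\sigma\eta$ to all costs adds $\sigma\eta|\gamma|x/|d_\gamma|$ to $f_\gamma$, where $|\gamma|$ is the length of $\gamma$. Hence every polynomial compared in the proof of Lem. 3 has the form $f(x)+\eta(ax+b)$, with $a$ and $b$ rational. There are finitely many such comparisons. Their outcomes are constant for small $\eta>0$, and computable if $G$ is rational.

If the resulting profile has an infinite entry, (A) holds. Otherwise write its entries as $f_q+\eta(a_qx+b_q)$. For a large integer $M$, put
$$\psi_q=f_q+Ma_q,\qquad\lambda_q=a_qx+b_q,$$
and let both functions vanish outside the columns. Then $\psi^\eta$ differs from the profile by constants. This gives the bound on the credit and the lower bound on $\psi^\eta$. Each $f_q$ is constant or has positive leading coefficient, so $\psi$ is bounded below as well.

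Consider all rules from types of $\mathcal P_2$. From each type of $\mathcal P_1$, consider one rule that witnesses property 1 of the profile for all small $\eta$. For such a rule $e$ from $q$ to $q'$, the slack of the required inequality for $\psi^\eta$ is
$$s(x)+(a_q-a_{q'})(M+\eta x)+\eta c_e,$$
where $s=f_q-F_ef_{q'}$ and $c_e$ is a constant. For $M=0$ and each small $\eta$, this is eventually nonnegative. There are three possibilities.

- $s$ is constant and $a_q=a_{q'}$. The slack is nonnegative, whatever $M$ and $x$.
- $s$ is constant and $a_q>a_{q'}$. For large $M$, the slack is nonnegative for all $x\ge0$ and all small $\eta$.
- $s$ is nonconstant with positive leading coefficient. Once $M$ is fixed, the slack is nonnegative for all small $\eta$, beyond a level independent of $\eta$.

Let $B'$ consist of $B$ and all vertices up to the largest of these levels. ∎

### 4.2 Two tests

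The first test asks whether $\mathcal P_1$ can gain a positive amount per move, with finite credit, from some vertex.

**Lemma 9.** *Given a rational layered game $G$, one can either find a vertex of $\mathrm{Neg}(G)$ or conclude that $\mathrm{Neg}(G)=\emptyset$.*

*Proof.* Regroup according to Lem. 2, so that $\mathrm{Neg}(G)$ is a union of cells. We maintain a union of cells $Z\supseteq\mathrm{Neg}(G)$, initially $V$. Whenever a vertex of $Z$ is shown to lie outside $\mathrm{Neg}(G)$, we remove its cell and start again. If $Z$ becomes empty, we are done.

**(R1)** Suppose that a vertex of $Z$ has no edge into $Z$, or belongs to $\mathcal P_2$ and has an edge leaving $Z$. It is not in $\mathrm{Neg}(G)$, and we remove its cell.

If (R1) does not apply, $Z$ is a trap for $\mathcal P_2$. Let $H=G|Z$. By Lem. 1, the credits of $H+\eta$ and $G+\eta$ agree on $Z$ for all $\eta>0$. Apply Lem. 8 to $H$ with $\sigma=1$.

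**(R2)** In case (A), remove the column of $q$. It misses $\mathrm{Fin}(G+\eta)$ for all small $\eta>0$, since these sets are unions of cells.

**(R3)** In case (B), use Thm. 5 to look for $b\in B'$ with $\mathrm{cr}_{H^\psi}(b)=0$. If there is one, remove its cell.

To justify (R3), let $\zeta=\psi-\mathrm{cr}_{H^\psi}$. By (1), $\zeta\le\psi$ and $\zeta\le T\zeta$, where $T$ is now the operator of $H$. Fix $\eta>0$ and let $h=\mathrm{cr}_{H+\eta}$, so that $Th\le h-\eta$. For small $\eta'>0$,
$$h\ge\mathrm{cr}_{H+\eta'}\ge\psi+\eta'\lambda-C_{\eta'} .$$
Choose $\eta'$ with $\eta'\Lambda<\eta$. Since $\zeta(b)$ is finite, Lem. 6 gives $h(b)=\infty$. Thus $b\notin\mathrm{Neg}(G)$.

Suppose finally that no such $b$ exists. We claim that $Z=\mathrm{Neg}(G)$. Apply Lem. 7 to $H+\eta$ and $\psi^\eta$. If case 1 holds for some small $\eta$, adding a constant to $h$ gives a finite potential of $H+\eta$, which proves the claim.

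Otherwise, for each small $\eta$ there is $\zeta_\eta\le\psi^\eta$ with $\zeta_\eta\le T\zeta_\eta+\eta$, which equals $\psi^\eta$ at some vertex of $B'$. Let $\eta\to0$ along a subsequence on which this vertex is a fixed $b$ and $\zeta_\eta$ converges pointwise. The limit satisfies $\zeta\le\psi$, $\zeta\le T\zeta$ and $\zeta(b)=\psi(b)$. By (1), $\mathrm{cr}_{H^\psi}(b)=0$, a contradiction. ∎

Call $G$ *safe* if $\mathrm{Fin}(G-\eta)=V$ for every $\eta>0$. The second test decides safety by applying the first test to a mirror game.

**Lemma 10.** *Safety of rational layered games is decidable. In a safe game, $\mathcal P_1$ ensures $\overline{AC}\le0$ from every vertex.*

*Proof.* Apply Lem. 8 with $\sigma=-1$. In case (A), the game is not safe. In case (B), letting $\eta\to0$ shows that $\psi\ge T\psi$ outside $B'$. We prove that
$$G\text{ is safe}\iff\mathrm{Neg}(G^\psi)=\emptyset,$$
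which is decidable by Lem. 9.

Suppose that $\mathrm{Neg}(G^\psi)\ne\emptyset$. By (1), there are $\alpha>0$ and $\zeta\le\psi$, finite somewhere, with $\zeta+\alpha\le T\zeta$. Take a small $\eta>0$ with $\eta\Lambda<\alpha-\eta$. The function $h=\mathrm{cr}_{G-\eta}$ satisfies $Th\le h+\eta$ and $h\ge\psi+\eta\lambda-C_\eta$. By Lem. 6 it is infinite somewhere, so $G$ is not safe.

Conversely, suppose that $\mathrm{Neg}(G^\psi)=\emptyset$. Apply Lem. 7 to $G-1/k$ and $\psi$. Case 2 is excluded by (1). We obtain functions $g_k$ and constants $K_k$ with
$$Tg_k\le g_k+1/k,\qquad\psi\le g_k\le\psi+K_k .$$
Since $\psi$ is bounded below, $G$ is safe.

In that case, let $\mathcal P_1$ play in phases. During phase $k$ he chooses edges minimizing $c+g_k$. For $k\ge2$, phase $k$ starts at a fixed time $n_k\ge k(K_1+\dots+K_k)$, where the $n_k$ are strictly increasing. A segment of phase $k$ from $v$ to $v'$, of length $\ell$, costs at most $\psi(v)-\psi(v')+K_k+\ell/k$.

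Let $k(i)$ be the phase of move $i$. Summing over the phases gives, for a play from $v_0$,
$$C_n\le\psi(v_0)-\inf\psi+\sum_{j\le k(n)}K_j+\sum_{i\le n}\frac1{k(i)}=o(n).$$
Hence $\overline{AC}\le0$. ∎

### 4.3 Solving the games

**Theorem 11.** *Let $v$ be a configuration of a priced energy game, let $t\in\mathbb Q$, and let $AC\in\{\overline{AC},\underline{AC}\}$. From $v$:*

1. *either $\mathcal P_1$ ensures $AC\le t$, or $\mathcal P_2$ ensures $AC\ge t+\eta$ for some $\eta>0$;*
2. *either $\mathcal P_2$ ensures $AC\ge t$, or $\mathcal P_1$ ensures $AC\le t-\eta$ for some $\eta>0$.*

*In each item, it is decidable which alternative holds.*

*Proof.* Exchanging the players and negating the costs interchanges the two payoffs and the two items. So consider $\overline{AC}$ and $t=0$ in a rational layered game $G$, regrouped according to Lem. 2. Let $Y_1=\mathrm{Win}(G)$ and $Y_2=\bigcup_{\eta>0}\mathrm{Win}(G+\eta)$. Both are unions of cells. Since there are finitely many cells, $Y_2=\mathrm{Win}(G+\eta_0)$ for some $\eta_0>0$.

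To compute $Y_i$, maintain a union of cells $W\subseteq Y_i$, initially empty. Whenever a vertex outside $W$ is shown to belong to $Y_i$, add its cell. This applies in particular to a vertex of $\mathcal P_1$ with an edge into $W$, and to any vertex all of whose edges lead into $W$.

When no such vertex remains, $Z=V\setminus W$ is a trap for $\mathcal P_1$. If $Z$ is empty, we are done. Otherwise let $H=G|Z$. A strategy of $\mathcal P_1$ in $H$ can be followed in $G$ until $\mathcal P_2$ moves into $W$, where $\mathcal P_1$ switches strategy. A strategy of $\mathcal P_2$ in $H$ is also a strategy in $G$.

*Item 1.* Compute $X_H$ and $P_H$ for $H$ by Lem. 2. Enumerate the finitely many nonempty $(X_H,P_H)$-periodic sets $F\subseteq Z$ that are traps for $\mathcal P_2$ in $H$. Test each $H|F$ for safety. If one is safe, then $F\subseteq Y_1$ by Lem. 10, and we enlarge $W$.

Suppose that none is safe. The sets $\mathrm{Fin}(H-\eta)$ decrease as $\eta$ decreases to $0$, and for $\eta\le1$ they belong to a finite family. They therefore stabilize at some set $F$. If $F$ were nonempty, Lem. 1(a) would make it one of the traps above, with $H|F$ safe. Hence $\mathrm{Fin}(H-\eta)=\emptyset$ for some $\eta>0$. By Lem. 1(b), $\mathcal P_2$ ensures $\overline{AC}\ge\eta$ from all of $Z$, and $W=Y_1$.

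*Item 2.* Apply Lem. 9 to $H$. Suppose that it finds a vertex in $\mathrm{Fin}(H+\eta)$ for some $\eta>0$. From this vertex, $\mathcal P_1$ ensures $\overline{AC}\le-\min(\eta,\eta_0)$ in $G$, and we enlarge $W$. Otherwise Lem. 1(b) shows that $\mathcal P_2$ ensures $\overline{AC}\ge0$ from all of $Z$, and $W=Y_2$.

Both procedures terminate because there are finitely many cells. ∎

### 4.4 Game values

The idea is that an irrational threshold is never critical. The finite certificates above remain valid when it is perturbed.

**Theorem 12.** *For either average cost, a finite value of a configuration in a priced energy game is rational, and both players have optimal strategies from that configuration. There is an algorithm that halts and outputs the value whenever it is finite.*

*Proof.* By Thm. 11, the value is also the supremum of what $\mathcal P_2$ ensures. Exchanging the players, we may thus consider $\overline{AC}$. Once rationality is known, Thm. 11 at the value gives optimal strategies. The value is found by enumerating rationals $t$ until $\mathcal P_1$ ensures $\overline{AC}\le t$ and $\mathcal P_2$ ensures $\overline{AC}\ge t$.

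Suppose that $v$ has an irrational value $\theta$. By Lem. 2, the vertices of value less than $\theta$ form a periodic set, equal to $\mathrm{Win}(G-\theta+\eta_0)$ for some $\eta_0>0$. Its complement is a trap for $\mathcal P_1$ containing $v$. Let $G'$ be the induced rational game. As in item 2 above, $\mathrm{Neg}(G'-\theta)=\emptyset$.

We show that $\mathrm{Neg}(G'-t)=\emptyset$ for all $t$ close to $\theta$. For $t>\theta$, Lem. 1(b) then shows that $v$ has value at least $t$, a contradiction.

Carry out the construction of Lem. 9 for $G'-\theta$. Its correctness does not use rational costs, so it removes every cell in finitely many steps. For $|t-\theta|<1$, the set $\mathrm{Neg}(G'-t)$ is a union of the same cells. We check, by induction along the construction, that each removed cell misses this set when $t$ is close enough to $\theta$.

Rule (R1) does not involve costs. For the other rules, let $H$ be the current subgame of $G'$, with operator $T$. By induction and Lem. 1, we may compute credits for $G'-t+\eta$ in $H-t+\eta$.

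The construction of the profile $\psi_t$ of $H-t$ depends on the signs of finitely many affine functions of $t$ with rational coefficients. These signs are constant near $\theta$. So $\psi_t$ is infinite on a fixed set of types, and its other coefficients are fixed rational affine functions of $t$. This settles (R2).

In (R3), the function $\psi$ differs from $\psi_\theta$ by a bounded amount. By Lem. 4 and (1), there is a regular $\zeta$, finite at $b$, such that
$$\zeta+\theta\le T\zeta,\qquad \zeta-\psi_\theta\text{ is bounded above}.$$
Let $E$ be the $\mathbb Q$-vector space spanned by $1$, $\theta$ and the finitely many numbers describing $\zeta$. Choose a basis containing $1$ and $\theta$. Let $\pi_t\colon E\to\mathbb R$ be the $\mathbb Q$-linear map that sends $\theta$ to $t$ and fixes the other basis vectors. It tends to the identity as $t\to\theta$.

For $t$ close to $\theta$, applying $\pi_t$ to the coefficients of a given polynomial over $E$ preserves its degree and the sign of its leading coefficient. It also preserves its sign at every $x\in\mathbb N$. For large $x$ this follows from a uniform bound on the roots. For the finitely many other $x$ it follows from continuity and $\pi_t(0)=0$.

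The two properties of $\zeta$ depend on finitely many such polynomials. Therefore $\zeta_t=\pi_t\circ\zeta$ satisfies $\zeta_t+t\le T\zeta_t$, and $\zeta_t-\psi_t$ is bounded above. For every $\eta>0$, Lem. 3 gives
$$\mathrm{cr}_{H-t+\eta}\ge\mathrm{cr}_{H-t}\ge\psi_t-C .$$
Apply Lem. 6 with $\alpha=t$, $\beta=t-\eta$ and $\varepsilon=0$. It shows that $\mathrm{cr}_{H-t+\eta}(b)=\infty$, as required. ∎

## 5 Energy Requirements

The example of Sect. 1 shows that optimal play may need unbounded energy. We finish by showing that, even when bounded energy suffices, affine prices can make the bound very large.

**A gadget.** Let $g_1,\dots,g_m$ be polynomials. Starting with energy $0$, player $\mathcal P_1$ takes a loop of weight $1$ and price $1$ as often as he wishes, say $H$ times. He then passes control to $\mathcal P_2$, who selects an exit $j$. These two moves have weight and price $0$.

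Exit $j$ has a loop of weight $-1$, guard $x\ge1$ and price $g_j(x)-g_j(x-1)-1$. When $x\le0$, an edge of weight $0$ and price $g_j(0)$ leaves the gadget. The whole passage takes $2H+3$ moves, costs $g_j(H)$, and returns the energy to $0$. Staying in the first loop forever has average cost $1$. If the $g_j$ have degree at most two, all prices are affine.

**Theorem 13.** *For every $k\ge1$ there are two priced energy games with $O(k)$ states, weights in $\{-1,0,1\}$, and affine prices with integer coefficients in $[-2,2]$, that have the following properties from a designated configuration of energy $0$.*

1. *In the first, $\mathcal P_1$ ensures $\overline{AC}\le0$ with bounded energy, but cannot do so while keeping the energy below $2^{2^{k-1}}$.*
2. *In the second, the value for $\overline{AC}$ lies strictly between $0$ and $2^{-2^{k-1}}$.*

*Proof.* Let $M_i=2^{2^{i-1}}$, so that $M_{i+1}=M_i^2$. The first game has an initial state $A_0$ and gadgets $A_1,\dots,A_k$. An edge of weight $0$ and price $2$ leads from $A_0$ to $A_1$. Gadget $A_i$ has a backward exit to $A_{i-1}$ of cost $-H$. For $i<k$, it also has a forward exit to $A_{i+1}$ of cost $H^2$.

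If $\mathcal P_1$ chooses $H=M_i$ in $A_i$, then moving from $A_{i-1}$ to $A_i$ costs $M_i$, and moving back costs $-M_i$. The total cost stays bounded, so he wins.

Conversely, suppose that he wins with energy at most $U$. He then wins a finite mean-payoff game, and can do so by always choosing the same height $H_i\le U$ in $A_i$ [EM79]. Player $\mathcal P_2$ can oscillate between any two neighbours. This forces $H_1\ge2$ and $H_{i+1}\ge H_i^2$, so $U\ge M_k$.

For the second game, negate the cost of every exit and of the edge from $A_0$. Give $A_k$ an additional exit to itself, of cost $1$. If $\mathcal P_1$ chooses $H=M_i$ in $A_i$, the total cost is bounded apart from the uses of this new exit. Each use takes $2M_k+3$ moves. Hence the value is at most $1/(2M_k+3)$.

For the lower bound, let $\mathcal P_2$ go backward from $A_i$ when $H>M_i$. Otherwise he goes forward, or takes the new exit if $i=k$. Add $M_i$ to the cost of each passage from $A_{i-1}$ to $A_i$, and subtract it from each passage back. This changes total costs by a bounded amount.

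Now forward passages have nonnegative cost and length at most $2M_k+3$. At most $k$ of them are consecutive. Every other passage costs at least $1$, and at least its length divided by $2M_k+5$. The value is therefore at least $1/((k+1)(2M_k+5))>0$. ∎
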